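# A Short Proof of a Corrected Limit Theorem for Design-Adaptive Estimators of Conditional Quantile Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh (2012) estimates the $\nu$th derivative of a conditional quantile function by kernel smoothing an estimate of the ratio of that function to the design density. The main theorem of that paper asserts a normal limit and a design-free bias expansion. Both assertions are false under the stated assumptions, so the theorem has no proof at its stated strength. This paper gives counterexamples and a short proof of a corrected theorem, which assumes non-negative kernels with exponential tails, a locally smooth model, a bounded design density and a fractional moment. The normal limit, with the original variance, then holds for every $\nu$ under one set of bandwidth conditions. The bias expansion holds for a clipped estimator under a second set, incompatible with the first. The main tool is a deterministic inequality that controls a local linear quantile regression by its score and four counts of residuals.

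JEL Classification: C13, C14, C21

KEYWORDS: Quantile regression, derivatives, kernel estimates, design adaptation, counterexample

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair of real random variables $(X,Y)$. Write $g$ for the density of $X$, and $q(t)$ for the $\alpha$-quantile of $Y$ given $X=t$, where $\alpha\in(0,1)$ is fixed. The quantity of interest is the derivative $q^{(\nu)}(x)$ at a given point $x$.

Regression quantiles originate with Koenker and Bassett [1978]. Their local polynomial versions were studied by Chaudhuri [1991], Fan et al. [1994] and Yu and Jones [1998]. Goh [2012] proposed instead to estimate $q/g$ and smooth the result over the design points, so that $g$ cancels from the bias. Mack and Müller [1989] used such a cancellation for conditional means. Theorem 2 of Goh [2012] states that the estimator is asymptotically normal and that its bias does not involve $g$. Its proof expands the criterion function quadratically and occupies a long appendix. I know of no other proof.

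That theorem is false as stated. Section 4 shows that the centring can be wrong, that the limit law can be wrong whatever the centring, and that the mean need not exist. What is proved here is therefore a corrected theorem. It recovers each of the two conclusions under its own bandwidth conditions, the second for a clipped estimator. The regularity conditions are also narrower in several respects. In particular, the kernels must be non-negative with exponential tails, and the conditional distribution function must be jointly smooth near the point of interest. Remark 4 lists the differences.

The simplification comes from needing only the size of the error of the preliminary estimate. Given the design, Lemma 1 reduces this error to a few sums of independent bounded variables, to which Hoeffding's inequality applies. The argument uses no quadratic approximation, no argmin theorem, no limit law for the preliminary estimate, and no uniform Bahadur representation such as those of Kong et al. [2010] and Guerre and Sabbah [2012].

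Several ingredients are borrowed. Restricting a convex criterion to a sphere follows Pollard [1991] and Hjort and Pollard [1993]. The non-negative remainder in Lemma 1 is the gradient form of the one in Knight [1998], and bounding it below by a count is in the spirit of Mendelson [2015]. Spokoiny et al. [2013] give other exponential bounds for local quantile regression. Studying a pseudo-true value through the implicit function theorem follows Guerre and Sabbah [2012]. The second counterexample uses Le Cam's contiguity argument [van der Vaart, 1998, Chapter 6].

Section 2 defines the estimator and recalls the original claims. Section 3 states the corrected results, Section 4 gives the counterexamples, and Section 5 concludes. Assumptions and proofs are in the appendix.

## 2 The estimator

Let $\kappa,k,K$ be kernels with bandwidths $h_g,h_q,h$. Write $K_h(u)=K(u/h)/h$ and $\mu_j(K)=\int u^jK(u)\,du$, and similarly for the other kernels. Put
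$$\hat g_j=\frac1n\sum_{l=1}^n\kappa_{h_g}(X_l-X_j),\qquad Y_j^*=Y_j/\hat g_j,\qquad \rho_\alpha(u)=u(\alpha-1\{u<0\}).$$
The preliminary estimate $\hat r(t)$ of $r(t)=q(t)/g(t)$ is the intercept $q_0$ in a minimiser of
$$\sum_{j=1}^n\rho_\alpha\{Y_j^*-q_0-q_1(X_j-t)\}\,k\Big(\frac{X_j-t}{h_q}\Big)\tau_n(\hat g_j).\tag{1}$$
The trimming function $\tau_n$ takes values in $[0,1]$, vanishes on $[0,n^{-\zeta}]$ and equals one on $[2n^{-\zeta},\infty)$, where $\zeta>0$. Terms with zero weight are omitted. In case of ties the smallest intercept is used, and $\hat r(t)=0$ if fewer than two weights are positive. Goh's estimator is
$$\hat\theta_n=\frac1n\sum_{i=1}^nW(X_i)\hat r(X_i),\qquad W(t)=\frac{\partial^\nu}{\partial x^\nu}K_h(t-x).\tag{2}$$

Theorem 2 of Goh [2012] asserts that
$$\sqrt{nh^{1+2\nu}}\,\{\hat\theta_n-q^{(\nu)}(x)\}\xrightarrow{d}N(0,\Omega),\qquad \Omega=\frac{q^2(x)}{g(x)}\int\{K^{(\nu)}(u)\}^2du,\tag{3}$$
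and that
$$E\hat\theta_n-q^{(\nu)}(x)=\frac{h^2}{2}\mu_2(K)q^{(\nu+2)}(x)+\frac{h^4}{24}\mu_4(K)q^{(\nu+4)}(x)+O(h^6).\tag{4}$$
Its hypotheses are local smoothness conditions, integrability conditions on the kernels, and conditions on the bandwidths. For $k$ of order $L\ge2$, the last require that all bandwidths vanish, that $nh_g$, $nh_q$ and $nh^{1+2\nu}$ diverge, and that
$$n^\zeta\{h_g^2+(nh_g)^{-1/2}\}\to0,\quad nh_q^{2L-1}\to0,\quad nh^{3+2\nu}\to0,\quad h^{1+2\nu}/h_q\to0.\tag{5}$$

For statements about means, let $\tilde\theta_n$ be (2) with each $\hat r(X_i)$ clipped to $[-n^A,n^A]$. The constant $A>0$ is chosen so that $P(\tilde\theta_n\ne\hat\theta_n)\to0$. Appendix C.1 shows that this is possible.

## 3 Main results

A sequence is called *negligible* if it is $O(n^{-M})$ for every $M$. Define
$$\epsilon_n=\frac1{\sqrt{nh_q}}+\frac1{nh_g},\qquad b_n=\frac{h_q^2}2\mu_2(k)\,(gr'')^{(\nu)}-\frac{h_g^2}2\mu_2(\kappa)\,(rg'')^{(\nu)}.$$

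**Proposition 1.** *Under Assumptions 1–4 of Appendix A, there are a compact interval $J$ centred at $x$, non-random functions $r_n$ bounded in $C^\nu(J)$, and events $G_n$ with $P(G_n^c)$ negligible, such that the following hold.*

1. *Uniformly on $J$, $r_n\to r$ and $(gr_n)^{(\nu)}=q^{(\nu)}+b_n+o(h_q^2+h_g^2)$.*
2. *On $\{X_i\in J\}$, $E\big[\,|\hat r(X_i)-r_n(X_i)|\,1_{G_n}\mid X_i\big]\le C\epsilon_n$.*

Averaging the second bound reduces the estimator to a mean of independent terms.

**Theorem 1.** *Under Assumptions 1–4,*
$$\tilde\theta_n=q^{(\nu)}(x)+B_n+b_n(x)+o(h_q^2+h_g^2)+\frac{Z_n}{\sqrt{nh^{1+2\nu}}}+R_n.\tag{6}$$
*Here $B_n=\int_JK_h(t-x)\{q^{(\nu)}(t)-q^{(\nu)}(x)\}\,dt$, the $o(\cdot)$ term is non-random, $EZ_n=0$, $Z_n\xrightarrow{d}N(0,\Omega)$, and $E|R_n|=O(h^{-\nu}\epsilon_n)$.*

**Theorem 2.** *Let Assumptions 1–4 hold.*

1. *The normal limit (3) holds if*
$$h/h_q\to0,\qquad h/(nh_g^2)\to0,\qquad nh^{1+2\nu}(h_q^4+h_g^4)\to0.\tag{7}$$
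2. *The expansion (4) holds with $\tilde\theta_n$ in place of $\hat\theta_n$ if $q$ is $C^{\nu+6}$ near $x$ and*
$$h_q^2+h_g^2+h^{-\nu}\epsilon_n=O(h^6).\tag{8}$$

**Remark 1.** Each part applies for every $\nu$. The choice $h=n^{-1/(2\nu+2)}$, $h_q=h_g=h^{1/2}$ satisfies (7) and makes $\hat\theta_n$ consistent. The choice $h_q=h_g=n^{-1/5}$, $h=n^{-2/(5\nu+30)}$ satisfies (8). No choice satisfies both. Under (7), the design-dependent term $b_n(x)$ dominates $B_n=O(h^2)$ unless its two parts vanish or cancel.

**Remark 2.** Let $L=2$. For $\nu=0$, the only bandwidth conditions that part 1 adds to Goh's are $nh_q/\log n\to\infty$ and $\sqrt{nh}\{h_g^2+(nh_g)^{-1}\}\to0$. For $\nu\ge1$, Goh's conditions give $nh_q^3\to0$ and $nh^3\to\infty$. They therefore force $h_q/h\to0$, the reverse of the first condition in (7).

## 4 Counterexamples

In each example $\alpha=1/2$, $x=0$, $\zeta=1/10$, $K$ is Gaussian, and $Y$ is independent of $X$. With the explicit bandwidths given, each satisfies all of Goh's assumptions with $L=2$. The models are smooth near $x$ with constant $q$, the kernels are standard, and (5) follows by comparing exponents.

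**Theorem 3.**

1. *(Centring.) Let $\nu=0$, $X\sim N(0,1)$ and $Y\sim N(1,1)$. Let $k$ and $\kappa$ be Gaussian, and take $h=n^{-1/2}$, $h_q=n^{-2/5}$, $h_g=n^{-1/10}$. Then $n^{1/5}(\hat\theta_n-1)\to1/2$ in probability and $n^{1/5}(E\tilde\theta_n-1)\to1/2$. Hence (3) fails, and (4) fails for $\tilde\theta_n$.*

2. *(Limit law.) Let $\nu\ge1$, let $X$ be uniform on $[-1,1]$, and let $Y\sim N(m,1)$. Let $k$ and $\kappa$ be Epanechnikov. Take any bandwidths satisfying Assumption 4 with $h_q/h\to0$ and $h/(nh_g^2)\to0$, for example $h=n^{-1/(2\nu+2)}$, $h_q=n^{-2/5}$, $h_g=n^{-1/5}$. If $|m|$ is small enough, there are no constants $c_n$ for which $\sqrt{nh^{1+2\nu}}(\hat\theta_n-c_n)\xrightarrow{d}N(0,\Omega)$.*

3. *(Mean.) In part 1, give $Y$ instead a smooth density $p$ with median one and $p(y)\ge c/\{(1+|y|)\log^2(2+|y|)\}$ for some $c>0$. Then $E|\hat\theta_n|=\infty$ for all large $n$, so (4) fails.*

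**Remark 3.** The examples correspond to three steps of the original proof. The bound leading to its equation (30) accounts for the density estimate in the trimming factor, but not in the sign of the residual. Its equation (46) treats $n^{-1}\sum_i|W(X_i)|$ as bounded, whereas this average has order $h^{-\nu}$. Finally, its bias calculation (41) concerns the infeasible estimator that uses the true $q/g$.

## 5 Conclusion

Under Assumptions 1–4, the single expansion (6) yields Goh's normal limit under (7), and the design-free bias of the clipped estimator under (8). Signed kernels $k$ are not treated here. Nor is the limit law identified when $h_q/h\to0$, which is the case needed for inference under (8).

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change between occurrences.

## A Regularity conditions

**Assumption 1 (Conditional distribution).** The conditional distribution function $F(y\mid t)$ is $C^{\nu+2}$ in $(y,t)$ near $(q(x),x)$, and $f=\partial_yF$ is positive there. Consequently $q$ is $C^{\nu+2}$ near $x$.

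**Assumption 2 (Design and tails).** The density $g$ is bounded, and it is positive and $C^{\nu+2}$ near $x$. For some $\delta>0$, $E|X|^\delta+E|Y|^\delta<\infty$.

**Assumption 3 (Kernels).** The kernels are probability densities. Both $\kappa$ and $K$ are symmetric, $k$ is continuous with $\mu_1(k)=0$, and $K$ is $C^\nu$. Each of $\kappa,k,K,K',\dots,K^{(\nu)}$ is bounded in absolute value by $Ce^{-c|u|}$.

**Assumption 4 (Smoothing).** All three bandwidths are $O(n^{-c})$ for some $c>0$, and $nh$, $nh_q/\log n$ and $nh_g/\log n$ diverge.

**Remark 4.** Goh's stated assumptions do not include the joint smoothness and positivity in Assumption 1, the global conditions in Assumption 2, the exponential tails, or the logarithm in the condition on $h_q$. These are not claimed to be necessary, and Remark 5 removes the joint smoothness from Theorem 2(1) when $\nu=0$. Goh also allows signed $k$, as is unavoidable for $L\ge3$. The criterion (1) then need not be convex, although the original proof uses its convexity.

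## B Proof of Proposition 1

### B.1 Preliminaries

Put $z(u)=(1,u)^\top$ and $\psi(e)=\alpha-1\{e<0\}$. Fix disjoint compact intervals $I_1,I_2$ of positive length on which $k\ge c_0>0$. A non-zero affine function cannot have a zero in both. By compactness of the unit circle, there is therefore $c_1>0$ such that, for every $\gamma\in\mathbb R^2$, the inequality $|z(u)^\top\gamma|\ge c_1|\gamma|$ holds throughout at least one of the two intervals.

**Lemma 1.** *Let $u_j,e_j$ be real, let $z_j=z(u_j)$, and let $w_j\ge0$, with $w_j\ge c_0$ whenever $u_j\in I_1\cup I_2$. Put $S=\sum_jw_jz_j\psi(e_j)$. If $\gamma\mapsto\sum_jw_j\rho_\alpha(e_j-z_j^\top\gamma)$ has a minimiser $\hat\gamma$ with $|\hat\gamma|>s>0$, then*
$$|S|\ \ge\ c_0c_1\min_{I\in\{I_1,I_2\},\ \pm}\#\{j:u_j\in I,\ 0<\pm e_j<c_1s\}.$$

*Proof.* Let $\gamma=s\hat\gamma/|\hat\gamma|$ and $v_j=z_j^\top\gamma$. The vector $-\sum_jw_jz_j\psi(e_j-v_j)$ is a subgradient at $\gamma$. Its inner product with $\hat\gamma-\gamma$, a positive multiple of $\gamma$, is thus at most zero. Hence $\sum_jw_jv_j\psi(e_j-v_j)\ge0$, and
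$$s|S|\ge S^\top\gamma\ge\sum_jw_jv_j\big(1\{e_j<v_j\}-1\{e_j<0\}\big).$$
Every summand is non-negative, and it equals $w_j|v_j|$ when $e_j$ lies strictly between $0$ and $v_j$. On one of $I_1,I_2$, the $v_j$ have a common sign and $|v_j|\ge c_1s$. Keeping only those terms gives the result. ∎

### B.2 First step: the non-random target

Choose compactly supported $C^{\nu+2}$ functions $\bar g(t)$ and $H(y,t)$ that agree with $g(t)$ near $x$ and with $g(t)\{\alpha-F(y\mid t)\}$ near $(q(x),x)$, respectively. Put $\bar g_\lambda(t)=\int\bar g(t+\lambda v)\kappa(v)\,dv$, and define the population score
$$\Psi(\beta,t,\eta,\lambda)=\int z(u)\,H\big(\bar g_\lambda(t+\eta u)\,z(u)^\top\beta,\ t+\eta u\big)\,k(u)\,du .$$
This function is $C^{\nu+2}$. For $t$ near $x$ and $\eta=\lambda=0$, it vanishes at $\beta=(r(t),0)^\top$. Its Jacobian in $\beta$ there is $-g^2(t)f(q(t)\mid t)\operatorname{diag}(1,\mu_2(k))$, which is invertible. The implicit function theorem gives a $C^{\nu+2}$ solution $\beta(t,\eta,\lambda)$ of $\Psi=0$ near $(x,0,0)$, with $\beta(t,0,0)=(r(t),0)^\top$.

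Let $J$ be a compact interval centred at $x$, and $J'$ a slightly larger one. Take them so small that $\beta$ is defined on $J'$, and that $\bar g$ and $H$ agree with the original functions on a fixed closed tube about the graph of $q$ over $J'$. On this tube we may assume that $g$ and $f$ are bounded away from zero, and that $f$ and $\partial_yf$ are bounded. Put $\beta_n(t)=\beta(t,h_q,h_g)$, and let $r_n$ be its first coordinate.

Fix $t\in J$. Write $\beta(t,\eta,\lambda)=(r(t),\eta r'(t))^\top+d$ and $\sigma=|\eta|+|\lambda|$, and let $\sigma\to0$. For fixed $u$, with $g$, $r$ and their derivatives evaluated at $t$,
$$\bar g_\lambda(t+\eta u)z(u)^\top\beta-q(t+\eta u)=g\,z(u)^\top d-\tfrac12\eta^2u^2gr''+\tfrac12\lambda^2\mu_2(\kappa)rg''+o(\sigma^2+|d|).$$
The factor $H$ in $\Psi$ equals this difference times $-g(t)f(q(t)\mid t)+o(1)$. It is dominated by $\sigma^2+|d|$ times a polynomial in $|u|$, because $H$ is bounded and Lipschitz and vanishes on the graph of $q$ over $J'$. By dominated convergence, $\Psi=0$ gives $d=O(\sigma^2)$. Its first coordinate then gives
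$$g\,\beta_0(t,\eta,\lambda)=q+\tfrac12\eta^2\mu_2(k)gr''-\tfrac12\lambda^2\mu_2(\kappa)rg''+o(\sigma^2),$$
where $\beta_0$ is the first coordinate of $\beta$.

This identifies the derivatives of $g\beta_0$ in $(\eta,\lambda)$ at the origin, up to order two. Since $g\beta_0$ is $C^{\nu+2}$, those derivatives commute with $\partial_t^\nu$. Taylor's theorem applied to $\partial_t^\nu(g\beta_0)$ proves part 1.

### B.3 Second step: a tail bound given the design

Write $N=nh_q$ and $\mathbf X=(X_1,\dots,X_n)$. For $t=X_i\in J$, put
$$u_j=\frac{X_j-t}{h_q},\quad w_j=k(u_j)\tau_n(\hat g_j),\quad \ell_j=z_j^\top\beta_n(t),\quad e_j=Y_j^*-\ell_j.$$
Let $\hat\gamma_i$ be the minimiser $(q_0,h_qq_1)^\top$ of (1), minus $\beta_n(t)$. It minimises the criterion of Lemma 1, and its first coordinate is $\hat r(t)-r_n(t)$.

Call $j$ *near* if $|u_j|\le\log^2n$. The other indices make a negligible contribution to $\sum_jk(u_j)|z_j|$. Since $\beta_n(t)=(r(t),0)^\top+O(h_q+h_g)$, near indices satisfy $X_j=t+o(1)$ and $\ell_j=r(t)+o(1)$, uniformly.

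For a small constant $\delta_0$, let $G_n^0$ be the event on which:

- $|\hat g_j-g(X_j)|\le\delta_0$ whenever $X_j\in J'$;
- for each $t=X_i\in J$, both $I_1$ and $I_2$ contain at least $cN$ of the $u_j$, and $\sum_jk(u_j)|z_j|\le CN$.

Given the point at which it is centred, each condition concerns a sum of independent bounded variables. Bernstein's inequality and a union bound give $P((G_n^0)^c)\le Cn(e^{-cN}+e^{-cnh_g})$, which is negligible.

Condition now on a design in $G_n^0$. The $e_j$ are independent. Near indices are untrimmed and satisfy $|\hat g_j\ell_j-q(X_j)|\le C\delta_0$. This has two consequences, with constants that do not depend on small $\delta_0$. First,
$$m_i:=N^{-1}\big|E[S\mid\mathbf X]\big|\le C\delta_0.$$
Second, because $f$ is bounded below on the tube, there is $s_0>0$ such that each of the four counts in Lemma 1 has conditional mean at least $cNs$ for $0<s\le s_0$.

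Each count involves at most $CN$ indices, and $\sum_jw_j^2|z_j|^2\le CN$. Hoeffding's inequality therefore applies to the four counts and the two coordinates of $S$. Outside conditional probability $Ce^{-cNs^2}$, the right side in Lemma 1 is at least $c_2Ns$ for a constant $c_2>0$, while $|S|<Nm_i+c_2Ns/2$. Hence
$$P(|\hat\gamma_i|>s\mid\mathbf X)\le Ce^{-cNs^2},\qquad 2m_i/c_2\le s\le s_0.\tag{9}$$

Fix $\delta_0$ so small that $2m_i/c_2\le s_0$. Let $G_n$ be the part of $G_n^0$ on which $|\hat\gamma_i|\le s_0$ for every $X_i\in J$. By (9) and a union bound, $P(G_n^c)$ is negligible. Integrating (9) over $s$ gives
$$E\big[\,|\hat\gamma_i|1_{G_n}\mid\mathbf X\big]\le C(N^{-1/2}+m_i)1_{G_n^0}.\tag{10}$$

### B.4 Third step: the mean of the score

It remains to show that $E[m_i1_{G_n^0}\mid X_i]\le C\epsilon_n$. All expectations in this step are conditional on $X_i=t$, and sums over $j$ run over near indices $j\ne i$.

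Let $g_n=g*\kappa_{h_g}$, which differs negligibly from $\bar g_{h_g}$ near $J$, and put $\Delta_j=\hat g_j-g_n(X_j)$. On $G_n^0$, expand $F(\hat g_j\ell_j\mid X_j)$ in $\Delta_j$ to obtain
$$E[S\mid\mathbf X]=\Sigma_1-\Sigma_2+O(\Sigma_3+1),$$
where
$$\Sigma_1=\sum_jk(u_j)z_j\{\alpha-F(g_n(X_j)\ell_j\mid X_j)\},\quad \Sigma_2=\sum_j\phi(X_j)\Delta_j,\quad \Sigma_3=\sum_jk(u_j)|z_j|\Delta_j^2.$$
Here $\phi(X_j)=k(u_j)z_j\ell_jf(g_n(X_j)\ell_j\mid X_j)$ for near $j$, and $\phi$ is zero elsewhere. Given $t$, the function $\phi$ is non-random, with $\int|\phi|+\int|\phi|^2\le Ch_q$.

The terms of $\Sigma_1$ are independent with second moments $O(h_q)$. Up to a negligible error, their mean is $h_q\Psi(\beta_n(t),t,h_q,h_g)=0$. Thus $E|\Sigma_1|\le C\sqrt N$.

Since $E[\Delta_j^2\mid X_j]\le C/(nh_g)$, we have $E\Sigma_3\le CN/(nh_g)$.

Finally, $\Sigma_2=n^{-1}\sum_{j,l}\xi_{jl}$, where $\xi_{jl}=\phi(X_j)\{\kappa_{h_g}(X_l-X_j)-g_n(X_j)\}$. The terms with $l\in\{i,j\}$ contribute at most $CN/(nh_g)$ in absolute mean. For the others $E[\xi_{jl}\mid X_j]=0$, so $E\,\xi_{jl}^\top\xi_{j'l'}$ vanishes except in two cases.

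- If $\{j,l\}=\{j',l'\}$, it is at most $E|\xi_{jl}|^2\le Ch_q/h_g$.
- If $l=l'$ and $j\ne j'$, it equals $E\big|E[\xi_{jl}\mid X_l]\big|^2\le C\int|(\phi g)*\kappa_{h_g}|^2\le Ch_q$, by Young's inequality.

This part of $\Sigma_2$ therefore has second moment at most $C(h_q/h_g+nh_q)\le CN$.

Dividing the three bounds by $N$ gives $E[m_i1_{G_n^0}\mid X_i]\le C\epsilon_n$. With (10), this proves part 2. ∎

## C Proofs of Theorems 1–3

### C.1 Preliminaries

When at least two weights are positive, (1) is convex, piecewise linear and coercive. Its smallest minimising intercept is attained by a line through two points $(X_j,Y_j^*)$ of positive weight. Such points have $\hat g_j>n^{-\zeta}$, so
$$\max_i|\hat r(X_i)|\le n^\zeta\max_j|Y_j|\,\Big(1+\frac{4\max_j|X_j|}{\min_{j\ne l}|X_j-X_l|}\Big).$$
By Assumption 2 and union bounds, with probability tending to one both maxima on the right are at most $n^{2/\delta}$ and the minimum is at least $n^{-3}$. Hence $A=\zeta+4/\delta+4$ gives $P(\tilde\theta_n\ne\hat\theta_n)\to0$.

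### C.2 Proof of Theorem 1

Let $T_n=n^{-1}\sum_iW(X_i)r_n(X_i)1_J(X_i)$ and $R_n=\tilde\theta_n-T_n$. Both $\sup_{t\notin J}|W(t)|$ and $P(G_n^c)$ are negligible, and the clipped estimates are at most $n^A$ in size. Proposition 1(2) and $E|W(X_1)|\le Ch^{-\nu}$ therefore give $E|R_n|\le Ch^{-\nu}\epsilon_n$.

Integrate by parts $\nu$ times. Up to negligible boundary terms,
$$ET_n=\int_JW\,g\,r_n=\int_JK_h(t-x)(gr_n)^{(\nu)}(t)\,dt.$$
By Proposition 1(1), this is $q^{(\nu)}(x)+B_n+b_n(x)+o(h_q^2+h_g^2)$.

The variable $Z_n=\sqrt{nh^{1+2\nu}}(T_n-ET_n)$ is a sum of independent centred terms, each bounded by $C(nh)^{-1/2}\to0$. Its variance is
$$\int_{x+hu\in J}\{K^{(\nu)}(u)\}^2(r_n^2g)(x+hu)\,du+O(h)\ \longrightarrow\ \Omega.$$
Lindeberg's theorem, or Chebyshev's inequality if $\Omega=0$, completes the proof. ∎

### C.3 Proof of Theorem 2

Under (7), $B_n=O(h^2)=o(h_q^2)$, and
$$\sqrt{nh^{1+2\nu}}\,h^{-\nu}\epsilon_n=(h/h_q)^{1/2}+\{h/(nh_g^2)\}^{1/2}\to0.$$
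Thus (6) gives $\sqrt{nh^{1+2\nu}}\{\tilde\theta_n-q^{(\nu)}(x)\}=Z_n+o_p(1)$, which proves part 1.

Under (8), taking expectations in (6) gives $E\tilde\theta_n-q^{(\nu)}(x)=B_n+O(h^6)$. By Taylor's theorem and the symmetry of $K$, $B_n$ equals the right side of (4). ∎

**Remark 5.** For $\nu=0$, part 1 does not need Appendix B.2. Replace Assumption 1 by the conditions that $q$ is $C^2$ near $x$ and that $f$, $1/f$ and $\partial_yf$ are bounded near $(q(x),x)$. Take $\beta_n=(r,h_qr')^\top$ and $r_n=r$. Then $g_n(X_j)\ell_j-q(X_j)=O(h_q^2u_j^2+h_g^2)$, so $\Sigma_1$ has mean $O\{N(h_q^2+h_g^2)\}$. The rest of the proof applies with $\epsilon_n+h_q^2+h_g^2$ in place of $\epsilon_n$, and this is $o\{(nh)^{-1/2}\}$ under (7).

### C.4 Proof of Theorem 3

*Part 1.* Here $q\equiv1$ and $g''(0)/g(0)=-1$. Hence $B_n=0$ and $b_n(0)=n^{-1/5}/2+O(n^{-4/5})$. Also $(nh)^{-1/2}=n^{-1/4}$ and $\epsilon_n=O(n^{-3/10})$. Both limits follow from (6).

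*Part 2.* Choose $a>0$ with $\Lambda=\int_0^aK^{(\nu)}\ne0$. Put $U_n=[0,ah]$ and $d_n=(nh)^{-1/2}$, and perturb the responses to
$$Y_j'=Y_j+d_n\hat g_j1_{U_n}(X_j).$$
Primes will refer to the perturbed sample.

Given $\mathbf X$, this shifts a Gaussian vector with identity covariance. With probability tending to one, $\hat g_j\le1$ on $U_n$ and $U_n$ contains at most $anh$ design points, so the shift has squared length at most $a$. The conditional likelihood ratio then has second moment at most $e^a$. By the Cauchy–Schwarz inequality, any sets $\mathcal A_n$ of samples satisfy
$$P'(\mathcal A_n)\le e^{a/2}P(\mathcal A_n)^{1/2}+o(1).\tag{11}$$

Let $\mathcal E$ index the design points within $h_q$ of an endpoint of $U_n$. For $i\notin\mathcal E$, the window of $k$ lies wholly inside or wholly outside $U_n$. On $G_n^0$ we therefore have $\hat r'(X_i)=\hat r(X_i)+d_n1_{U_n}(X_i)$.

For the remaining points, $n^{-1}\sum_{i\in\mathcal E}|W(X_i)|$ has mean $O(h^{-\nu}h_q/h)$. Proposition 1(2) gives
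$$\frac1n\sum_{i\in\mathcal E}|W(X_i)|\,|\hat r(X_i)-r_n(X_i)|=O_p(h^{-\nu}\epsilon_nh_q/h)=o_p(h^{-\nu}d_n).$$
By (11), the same $o_p$ bound holds for $\hat r'$. Consequently,
$$\sqrt{nh^{1+2\nu}}(\hat\theta_n'-\hat\theta_n)=\frac{h^\nu}{n}\sum_iW(X_i)1_{U_n}(X_i)+o_p(1)\xrightarrow{p}(-1)^\nu\Lambda/2.$$

Suppose that $\sqrt{nh^{1+2\nu}}(\hat\theta_n-c_n)\xrightarrow{d}N(0,\Omega)$, where now $\Omega=2m^2\int(K^{(\nu)})^2$. The perturbed statistic then converges to $N((-1)^\nu\Lambda/2,\Omega)$. Let $\mathcal A_n$ be the set of samples on which the statistic exceeds $|\Lambda|/4$ in absolute value. For small $|m|$, the limit of $P(\mathcal A_n)$ is arbitrarily close to zero and that of $P'(\mathcal A_n)$ is arbitrarily close to one. This contradicts (11), since $a$ does not depend on $m$.

*Part 3.* Fix a large $n$. By part 1, $\hat\theta_n>1/2$ on some bounded set $\mathcal B\subset\mathbb R^{2n}$ of positive Lebesgue measure. Multiplying all responses by $s>0$ multiplies $\hat\theta_n$ by $s$. Hence, for $s\ge2$ and a constant $c(n)>0$,
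$$P(\hat\theta_n>s/2)\ge\int_{\mathcal B}\prod_{j=1}^n g(x_j)\,s\,p(sy_j)\,dx_j\,dy_j\ge c(n)(\log s)^{-2n}.$$
The right side is not integrable in $s$, so $E|\hat\theta_n|=\infty$. ∎
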